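# Sharp Hessian growth limits for a safeguarded inexact trust-region SQP-filter method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard convergence theory of trust-region SQP-filter methods assumes bounded Hessian approximations $H_k$. We study how fast $H_k$ may grow in a variant of the inexact method of Walther and Biegler. The variant uses the constraint Jacobian only through products with vectors, and it limits the increase of the objective whenever the filter is augmented. We consider infinite runs with bounded iterates on smooth problems. Near feasibility, normal and restoration steps are assumed to be of the order of the constraint violation.

For the classical filter with switching exponent one, some limit point is first-order critical if $\|H_k\|=O(k\log\log k)$. For every $\epsilon>0$, this fails under the bound $O(k(\log\log k)^{1+\epsilon})$, even with exact Jacobians and exactly solved, strictly convex subproblems. The classical filter thus tolerates linear growth, but not the series condition of Powell and Toint. With a slightly wider filter margin, that condition is sufficient and cannot be weakened. For bounded $H_k$, all limit points are critical. Criticality is meant in the approximate KKT sense, which gives KKT points under the Mangasarian–Fromovitz condition.

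## 1 Introduction

This paper deals with the nonlinear program

$$\min_{x\in\mathbb R^N} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0. \tag{1}$$

We write $c=(c_{\mathcal E},c_{\mathcal I})$ and denote its Jacobian by $A(x)$, with blocks $A^{\mathcal E}(x)$ and $A^{\mathcal I}(x)$. At an iterate $x_k$, let $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $c_k=c(x_k)$. A trust-region SQP step approximately solves

$$\begin{aligned}\min_{\|s\|\le\Delta_k}\ & m_k(s):=g_k^\top s+\tfrac12 s^\top H_ks\\ \text{subject to }\ & c_{\mathcal E}(x_k)+A^{\mathcal E}(x_k)s=0,\qquad c_{\mathcal I}(x_k)+A^{\mathcal I}(x_k)s\le0,\end{aligned}\tag{2}$$

where $H_k$ is symmetric and $\|\cdot\|$ is the Euclidean norm.

Fletcher, Gould, Leyffer, Toint and Wächter [4] globalized this iteration with the filter of [5] and proved that it has a critical limit point. Walther and Biegler [16, Theorem 4.15] extended the result to approximate Jacobians. Their method requires exact steps whenever the criticality measure is small. Both papers assume that $H_k$ is bounded, as do the analyses of related filter and funnel methods in [6, 9].

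This assumption is restrictive when derivatives are expensive, because $H_k$ is then naturally produced by quasi-Newton updates. The elementary bound for such updates, with the usual skipping rules, is only $\|H_k\|=O(k)$.

For methods that decrease one fixed function, such growth is known to be harmless. Powell [12] treated linear growth without constraints, and Yuan [17] treated composite nonsmooth functions. Toint [15] allowed convex constraints under the condition

$$\sum_{k}\frac1{b_k}=\infty,\qquad b_k:=\max_{j\le k}\beta_j,\qquad\beta_k:=1+\|H_k\|; \tag{3}$$

see also [2, Sect. 8.4]. Recent work on unbounded model Hessians includes [3, 10, 13]. These arguments rely on adding up the decreases of a single function. A filter method has no such function, and we know of no corresponding theorem for it.

We show that the filter has a growth limit of its own, which differs from (3). The limit depends on the filter margin. It also depends on whether *ascent is controlled*, meaning that an iteration which augments the filter raises $f$ by at most a multiple of the constraint violation $\theta$. The table gives our bounds on $\|H_k\|$ for switching exponent one, under the assumptions of Sects. 2 and 4. Here $\mu\in(0,1)$ is the compatibility exponent and $G_k\ge2$ is nondecreasing.

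| Margin and ascent | A critical limit point exists | A counterexample exists |
|---|---|---|
| $\gamma\theta$, not controlled | $o(k^{1/(2+\mu)})$ | $O(k^{2/3})$ |
| $\gamma\theta$, controlled | $O(k\log\log k)$ | $O(k(\log\log k)^{1+\epsilon})$, any $\epsilon>0$ |
| $\gamma\theta^\alpha$ with $\frac1{1+\mu}<\alpha<1$, controlled | $O(G_k)$ with $\sum 1/G_k=\infty$ | $O(G_k)$ with $\sum 1/G_k<\infty$ |

The second row is the main result. The first row shows that the acceptance rules of [4, 16] must be changed if linear growth is to be allowed.

We also replace the exact steps of [16] by a test that costs one vector-Jacobian product. As a by-product of the analysis, controlled ascent makes every limit point critical when $H_k$ is bounded. Gonzaga, Karas and Vanti [7] obtained that conclusion for a two-phase method with an enlarged filter.

Sect. 2 specifies the admissible steps, and Sect. 3 states the algorithm. Sect. 4 contains the convergence proofs and Sect. 5 the counterexamples. Sect. 6 lists what remains open.

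## 2 The inexact setting

The constraint violation is

$$\theta(x):=v(c(x)),\qquad v(z):=\max\Big\{0,\ \max_{i\in\mathcal E}|z_i|,\ \max_{i\in\mathcal I}z_i\Big\},\qquad \theta_k:=\theta(x_k).$$

Note that $v(z+z')\le v(z)+\|z'\|$.

**Definition 2.1 (Critical Point).** *A feasible point $x_*$ is first-order critical if there are points $z_i\to x_*$ and multipliers $\lambda^i$ such that*
$$\nabla f(z_i)+A(z_i)^\top\lambda^i\to0,$$
*where $\lambda^i_{\mathcal I}\ge0$ and $\lambda^i_j=0$ for every inequality $j$ that is inactive at $x_*$.*

This is the approximate KKT condition [1]. A diagonal argument shows that the critical points form a closed set. Under the Mangasarian–Fromovitz constraint qualification (MFCQ) at $x_*$, the multipliers are bounded, so $x_*$ is a KKT point.

A KKT point cannot be expected without a constraint qualification. For example, minimize $z_1$ subject to $0\le z_2\le z_1^3$. With $H_k=I$ and small $a>0$, the step (2) maps $(a,0)$ to $(2a/3,0)$. All iterates are feasible, and their limit is not a KKT point.

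As in [4, 16], steps are decomposed as $s_k=n_k+t_k$. Fix constants $0<\mu<\sigma\le1$, $0<\kappa_{en}<\kappa_{es}$, $\kappa_\Delta\in(0,1)$ and $\kappa_\mu>0$.

**Definition 2.2 (Normal Step and Compatibility).** *A normal step is a vector $n_k$ with*
$$v(c_k+A(x_k)n_k)\le\kappa_{en}\Delta_k^{1+\sigma}. \tag{4}$$
*It is compatible if*
$$\|n_k\|\le\kappa_\Delta\Delta_k\min\{1,\kappa_\mu\Delta_k^\mu\}. \tag{5}$$

We retain Assumption 2.2 of [16].

**Assumption 2.3 (Size of the Normal Step).** *There are $\delta_n,\kappa_n>0$ such that, whenever $\theta_k\le\delta_n$, a normal step is found and $\|n_k\|\le\kappa_n\theta_k$.*

For a compatible $n_k$, put
$$\hat g_k:=g_k+H_kn_k,\qquad u_k:=\max\{0,-c_{\mathcal I}(x_k)-A^{\mathcal I}(x_k)n_k\},$$
where the maximum is taken componentwise. Fix $\varepsilon_c>0$, $0<\kappa_{sdt}\le(1-\kappa_\Delta)/2$ and positive tolerances $\tau_k\to0$.

**Definition 2.4 (Admissible Step).** *The step $s_k=n_k+t_k$ is admissible if it comes with a number $\hat\chi_k\ge0$ and a multiplier $\lambda_k$, $\lambda_{k,\mathcal I}\ge0$, such that*
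$$\|s_k\|\le\Delta_k,\qquad v(c_k+A(x_k)s_k)\le\kappa_{es}\Delta_k^{1+\sigma}, \tag{6}$$
$$m_k(n_k)-m_k(s_k)\ge\kappa_{sdt}\hat\chi_k\min\{\hat\chi_k/\beta_k,\Delta_k,1\}, \tag{7}$$
$$\hat\chi_k\ge\varepsilon_c\quad\text{or}\quad\|\hat g_k+A(x_k)^\top\lambda_k\|+\lambda_{k,\mathcal I}^\top u_k\le2\hat\chi_k+\tau_k. \tag{8}$$

Conditions (4), (6) and (7) are adapted from [16]. Sect. 4 uses (4) only for $\Delta_k\le1$, and only with the weaker exponent $1+\mu$ of [16]. Test (8) takes the place of the exact model required there.

Given an approximate Jacobian $\tilde A$, we obtain $\hat\chi_k$ and $\lambda_k$ from the dual pair

$$\begin{aligned}\hat\chi_k&=-\min\{\hat g_k^\top t:\ \tilde A^{\mathcal E}t=0,\ \tilde A^{\mathcal I}t\le u_k,\ \|t\|\le1\}\\&=\min_{\lambda_{\mathcal I}\ge0}\big\{\|\hat g_k+\tilde A^\top\lambda\|+\lambda_{\mathcal I}^\top u_k\big\}.\end{aligned}\tag{9}$$

Strong duality and dual attainment hold because $t=0$ satisfies the linear constraints and is interior to the ball.

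## 3 A safeguarded trust-region SQP-filter algorithm

Fix $\gamma\in(0,1)$ and $\alpha\in(1/(1+\mu),1]$. The classical filter of [4, 16] has $\alpha=1$.

**Definition 3.1 (Acceptability).** *A point $x$ is acceptable to $x_j$ if*
$$\theta(x)\le(1-\gamma)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma\theta_j^\alpha. \tag{10}$$
*It is acceptable to the filter if (10) holds for every $x_j$ added to the filter so far.*

Redundant entries may be deleted without changing this notion. We write
$$\mathrm{pred}_k:=-m_k(s_k),\qquad \mathrm{ared}_k:=f_k-f(x_k+s_k).$$

**Algorithm I: Safeguarded SQP-Filter Algorithm**

0. **Initialization.** Choose $x_0$, $\Delta_0>0$, $H_0$ and constants $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $0<\eta_1\le\eta_2<1$, $\kappa_\theta\in(0,1)$ and $\kappa_f\ge1$. Choose a switching exponent $\psi>1/(1+\mu)$. Start with $k=0$ and an empty filter.

1. **Optimality test.** Stop if $x_k$ has been identified as a KKT point.

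2. **Compatibility test.** Try to compute a normal step, unless one was supplied by Step 3. If $n_k$ is available and compatible, go to Step 4.

3. **Restoration.** Add $x_k$ to the filter and set $\Delta_{k+1}=\Delta_k$. Seek a point $x_{k+1}=x_k+r_k$ that is acceptable to the filter, together with a compatible normal step $n_{k+1}$. Stop if this fails. Otherwise go to Step 7.

4. **Step computation.** Compute an admissible step $s_k$.

5. **Acceptance test.** Accept $x_k+s_k$ if it is acceptable to the filter and to $x_k$, and one of the following holds.
   - *$f$-step:* $\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi$ and $\mathrm{ared}_k\ge\eta_1\mathrm{pred}_k$.
   - *$\theta$-step:* $\mathrm{pred}_k<\kappa_\theta\theta_k^\psi$ and
   $$f(x_k+s_k)\le f_k+\kappa_f(\theta_k+\|g_k\|\|n_k\|). \tag{11}$$

   Otherwise reject the step: set $x_{k+1}=x_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$ and go to Step 7.

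6. **Next iterate.** Set $x_{k+1}=x_k+s_k$. After a $\theta$-step, add $x_k$ to the filter and set $\Delta_{k+1}=\Delta_k$. After an $f$-step, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ if $\mathrm{ared}_k\ge\eta_2\mathrm{pred}_k$, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k]$ otherwise.

7. **Updates.** Choose a symmetric matrix $H_{k+1}$, increase $k$ by one and go to Step 1.

For $\alpha=1$, the globalization differs from that of [16] in two respects. It contains the ascent test (11), and restoration leaves the radius unchanged.

Steps 2 and 4 can be carried out with products alone. Let $\tilde A$ be any approximation of $A(x_k)$ and put $E=A(x_k)-\tilde A$. For a vector $p$ with $w:=Ep\ne0$, *updating along $p$* means
$$\tilde A\leftarrow\tilde A+ww^\top E/\|w\|^2.$$
This is the residual form of the two-sided rank-one, or adjoint Broyden, update [8, 14]. It requires one Jacobian-vector product and one vector-Jacobian product.

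**Algorithm II: Step Computation with Jacobian Improvement**

Each part is restarted after an update.

(a) **Normal step.** Minimize $\frac12\|n\|^2$ subject to $c_{\mathcal E}(x_k)+\tilde A^{\mathcal E}n=0$ and $c_{\mathcal I}(x_k)+\tilde A^{\mathcal I}n\le0$.
- Suppose there is a solution $n$ with multiplier $y$. If (4) fails, update along $n$. Otherwise, if $\|A(x_k)^\top y\|>2\|n\|$, update along $E^\top y$. Otherwise return $n$.
- Suppose the constraints are inconsistent. Take $y$ with $y_{\mathcal I}\ge0$, $\tilde A^\top y=0$ and $y^\top c_k>0$. If $A(x_k)^\top y=0$, report that no normal step was found. Otherwise update along $E^\top y$.

(b) **Tangential step.** Solve (9), with primal solution $t^*$, and put $a=\min\{1,(1-\kappa_\Delta)\Delta_k,\hat\chi_k/\beta_k\}$. Choose $t$ with
$$\tilde A^{\mathcal E}t=0,\quad\tilde A^{\mathcal I}t\le u_k,\quad\|n_k+t\|\le\Delta_k,\quad m_k(n_k+t)\le m_k(n_k+at^*).$$
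If (8) fails, update along $E^\top\lambda_k$. Otherwise, if (6) fails, update along $t$. Otherwise return $t$.

**Lemma 3.2 (Finite Improvement).** *Algorithm II makes at most $\operatorname{rank}E$ updates, and part (b) returns an admissible step. If the linear constraints of (2) have a solution $n^*$, then part (a) returns a normal step with $\|n_k\|\le2\|n^*\|$.*

**Proof:** In (a) we have $v(c_k+A(x_k)n)\le\|En\|$. In (b), the definition of $u_k$ gives
$$v(c_k+A(x_k)(n_k+t))\le v(c_k+A(x_k)n_k)+\|Et\|.$$
So a failure of (4) or (6) implies $Ep\neq0$. The tests involving $y$ or $\lambda_k$ cause no update if $E^\top y$ or $E^\top\lambda_k$ vanishes. Since $E^\top y\ne0$ implies $EE^\top y\ne0$, every update is defined. It replaces $E$ by $(I-ww^\top/\|w\|^2)E$, which lowers the rank by one.

The choice $t=at^*$ is allowed by (5). It satisfies
$$m_k(n_k)-m_k(n_k+at^*)\ge a\hat\chi_k-\tfrac12a^2\beta_k\ge\tfrac12a\hat\chi_k,$$
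which proves (7).

If $n^*$ exists, then $y^\top(c_k+A(x_k)n^*)\le0$ whenever $y_{\mathcal I}\ge0$. Hence (a) cannot report failure. The returned step satisfies $n=-\tilde A^\top y$ and $y^\top(c_k+\tilde An)=0$. Therefore
$$\|n\|^2=y^\top c_k\le\|A(x_k)^\top y\|\|n^*\|\le2\|n\|\|n^*\|.\qquad\square$$

Algorithm II stops as soon as its tests hold. In the worst case, it may still reconstruct the whole Jacobian.

## 4 Convergence analysis

**Definition 4.1 (Index Sets).** *Let $\mathcal S$ be the set of $f$-steps and $\theta$-steps, and let $\mathcal R$ be the set of restoration iterations. Let $\mathcal Z$ be the set of iterations that augment the filter, that is, the $\theta$-steps together with $\mathcal R$.*

**Assumption 4.2.**

- **AS1** *The functions $f$ and $c$ are continuously differentiable, and $A$ is locally Lipschitz continuous.*
- **AS2** *The iterates are bounded.*
- **AS3** *There is $\kappa_r>0$ such that $\|r_k\|\le\kappa_r\theta_k$ for all $k\in\mathcal R$ with $\theta_k\le\delta_n$.*

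Throughout this section, Algorithm I does not stop, and Assumption 2.3, AS1 and AS2 hold. AS3 and the test (11) are used only in the statements that list AS3.

Let $X$ be a compact convex set containing the unit balls around all iterates, and put $\kappa_g=\max_X\|\nabla f\|$. The letter $C$ denotes positive constants that may depend on the run, but not on indices or thresholds.

AS3 is a standard requirement in inexact restoration [11]. It can be enforced, together with Assumption 2.3, if MFCQ holds at the feasible points of $X$. Near such a point, the linearized constraints at $z$ have a solution of norm $O(\theta(z))$: take the least-norm solution of the equalities and add an $O(\theta(z))$ multiple of a Mangasarian–Fromovitz direction. By compactness, the bound is uniform for small $\theta(z)$, and Lemma 3.2 gives Assumption 2.3.

For restoration, repeat such steps with tolerance $\theta(z)/4$ in (4). For small $\theta_k$, each step at least halves $\theta$, so their total length is $O(\theta_k)$. After finitely many steps, the point is acceptable and $n=0$ is a compatible normal step.

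We shall use the following properties of Algorithm I.

- Each $x_k$ is acceptable to all $x_j$ with $j\in\mathcal Z$ and $j<k$.
- If $k\notin\mathcal Z$, then $f_{k+1}\le f_k$.
- No two consecutive iterations belong to $\mathcal R$, and always $\Delta_{k+1}\ge\gamma_0\Delta_k$.
- If $k\in\mathcal Z$, then $\theta_k>0$. Indeed, $\theta_k=0$ gives $n_k=0$ and $\mathrm{pred}_k\ge0$.

**Lemma 4.3 (Local Estimates).** *There is $\kappa_t>0$ such that, for $k\notin\mathcal R$ and $\Delta_k\le1$,*
$$\theta_k\le\kappa_t\Delta_k^{1+\mu},\qquad\theta(x_k+s_k)\le\kappa_t\Delta_k^{1+\sigma},$$
$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\big(\omega(\Delta_k)+\tfrac12\beta_k\Delta_k\big)\Delta_k,$$
*where $\omega$ is the modulus of continuity of $\nabla f$ on $X$.*

**Proof:** We have $\theta_k\le v(c_k+A(x_k)n_k)+\|A(x_k)\|\|n_k\|$, so (4) and (5) give the first bound. The other two follow from (6), AS1 and Taylor's theorem. $\square$

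The next four lemmas concern only the way in which the filter restricts the pairs $(\theta_k,f_k)$. For integers $a<b$, define the *oscillation* and the *activity*

$$\begin{aligned}\operatorname{osc}(a,b)&:=\max_{a\le k\le b}f_k-\min_{a\le k\le b}f_k,\\ \operatorname{act}(a,b)&:=\operatorname{osc}(a,b)+\max\{\theta_j:\ j\in\mathcal Z\cap[a,b)\},\end{aligned}$$

with $\max\emptyset=0$. Both are uniformly bounded, and neither decreases when the interval is enlarged.

**Lemma 4.4 (Counting Filter Entries).** *Let $0<\vartheta\le1$.*

1. *At most $C/\vartheta$ indices $j\in\mathcal Z$ satisfy $\theta_j>\vartheta$.*
2. *If $\alpha<1$, then $\sum_{j\in\mathcal Z}\theta_j<\infty$.*
3. *If $\alpha=1$, then for all $a<b$,*
$$\sum_{j\in\mathcal Z\cap[a,b),\ \theta_j>\vartheta}\theta_j\le C\big(1+\log(1/\vartheta)\operatorname{osc}(a,b)\big).$$

**Proof:** Let $q=1-\gamma$, and let $\bar\theta\ge1$ bound all $\theta_k$. Partition $\mathcal Z$ into the bands
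$$\mathcal Z_i=\{j\in\mathcal Z:\ q^{i+1}\bar\theta<\theta_j\le q^i\bar\theta\},\qquad i\ge0.$$
If $j<j'$ lie in $\mathcal Z_i$, then $\theta_{j'}>q\theta_j$. So (10) forces $f_{j'}\le f_j-\gamma(q^{i+1}\bar\theta)^\alpha$. It follows that
$$|\mathcal Z_i\cap[a,b)|\le1+Cq^{-\alpha i}\operatorname{osc}(a,b),$$
$$\sum_{j\in\mathcal Z_i\cap[a,b)}\theta_j\le Cq^i+Cq^{(1-\alpha)i}\operatorname{osc}(a,b).$$
Summing the second estimate over all $i$ proves part 2. Entries with $\theta_j>\vartheta$ occur only in bands with $q^i\bar\theta>\vartheta$, and there are at most $C(1+\log(1/\vartheta))$ such bands. Summing the two estimates over them proves parts 1 and 3. $\square$

**Lemma 4.5 (Bounded Ascent).** *Suppose that AS3 holds. There is $\kappa_c>0$ such that, for all $a<b$,*
$$f_b\le f_a+\kappa_c\max\{\theta_j:\ j\in\mathcal Z\cap[a,b)\}. \tag{12}$$
*Moreover, $f_k$ converges and $\theta_k\to0$.*

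**Proof:** There is $\kappa_a$ such that $f_{j+1}\le f_j+\kappa_a\theta_j$ for all $j\in\mathcal Z$. For $\theta_j\le\delta_n$, this follows from (11) and Assumption 2.3, or from AS3. For $\theta_j>\delta_n$, it follows from the boundedness of $f$ on $X$.

Let $j_1$ be the last index in $[a,b]$ at which $f_k$ is minimal. As long as $j_l<b$, let $j_{l+1}$ be the last minimizing index in $[j_l+1,b]$. The process ends with some $j_p=b$. For $l<p$,
$$f_{j_l}<f_{j_{l+1}}\le f_{j_l+1}.$$
Hence $j_l\in\mathcal Z$ and $f_{j_{l+1}}-f_{j_l}\le\kappa_a\theta_{j_l}$. Also, (10) forces $\theta_{j_{l+1}}\le(1-\gamma)\theta_{j_l}$. Since $f_{j_1}\le f_a$, summing a geometric series proves (12) with $\kappa_c=\kappa_a/\gamma$.

By Lemma 4.4(1), the maximum in (12) tends to zero as $a\to\infty$, uniformly in $b$. Thus $\limsup f_k\le\liminf f_k$, and $f_k$ converges.

The violation tends to zero along $\mathcal Z$. It does so along the $f$-steps as well, because $\eta_1\kappa_\theta\theta_k^\psi\le f_k-f_{k+1}$ there. A rejected iteration has the same violation as the next iteration that is not rejected. If no such iteration exists, then $\Delta_k\to0$, and Lemma 4.3 gives $\theta_k\to0$. $\square$

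The next estimate says that movements of size at least $d$ can cover a range of objective values only about $\log(1/d)$ times.

**Lemma 4.6 (Total Activity).** *Suppose that AS3 holds and $\alpha=1$. Let $k_0<\dots<k_p$ and $d\in(0,1]$ satisfy $\operatorname{act}(k_{i-1},k_i)\ge d$ for $1\le i\le p$. Then*
$$\sum_{i=1}^p\operatorname{act}(k_{i-1},k_i)\le C\big(1+\log(1/d)\operatorname{osc}(k_0,k_p)\big).$$

**Proof:** Put $\vartheta=d/(2\kappa_c+2)$ and
$$\mathcal L=\{j\in\mathcal Z\cap[k_0,k_p):\ \theta_j>\vartheta\},\qquad\Theta=\sum_{j\in\mathcal L}\theta_j.$$
For $k\in[k_0,k_p]$, let $k^+$ be the smallest element of $\mathcal L\cup\{k_p\}$ that is at least $k$. Define $\varphi_k=\max_{k\le l\le k^+}f_l$. By (12),
$$f_k\le\varphi_k\le f_k+\kappa_c\vartheta. \tag{13}$$
If $k<k_p$ and $k\notin\mathcal L$, then $\varphi_{k+1}\le\varphi_k$. If $k\in\mathcal L$, then (12) and (13) give
$$\varphi_{k+1}\le f_{k+1}+\kappa_c\vartheta\le\varphi_k+2\kappa_c\theta_k.$$
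Each $\varphi_k$ is one of the values $f_l$ with $l\in[k_0,k_p]$. Therefore
$$V:=\sum_{k=k_0}^{k_p-1}|\varphi_{k+1}-\varphi_k|\le\operatorname{osc}(k_0,k_p)+4\kappa_c\Theta.$$
Let $V_i$ and $\Theta_i$ be the parts of $V$ and $\Theta$ that come from $[k_{i-1},k_i)$. By (13),
$$\operatorname{act}(k_{i-1},k_i)\le V_i+\kappa_c\vartheta+\Theta_i+\vartheta=V_i+\Theta_i+d/2.$$
The left side is at least $d$, so it is at most $2(V_i+\Theta_i)$. Sum over $i$ and bound $\Theta$ by Lemma 4.4(3). $\square$

Applying this estimate twice produces the iterated logarithm.

**Lemma 4.7 (Decay of Activity).** *Suppose that AS3 holds and $\alpha=1$. Every sequence $k_1<k_2<\cdots$ satisfies*
$$\liminf_{i\to\infty}\ (i\log\log i)\operatorname{act}(k_i,k_{i+1})=0.$$

**Proof:** Let $p\in\{0,1\}$. Suppose that for some $\xi>0$ and all large $i$,
$$\operatorname{act}(k_i,k_{i+1})\ge\frac{\xi}{i(\log\log i)^p}. \tag{14}$$
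Put $\nu_l=\lceil\exp(e^l)\rceil$ and $k'_l=k_{\nu_l}$. For large $l$ and $\nu_l\le i<\nu_{l+1}$,
$$\operatorname{act}(k_i,k_{i+1})\ge\frac{\xi}{i(l+1)^p}\ge d:=\nu_{l+1}^{-2}.$$
Moreover,
$$\sum_{i=\nu_l}^{\nu_{l+1}-1}\frac1i\ge\log\frac{\nu_{l+1}}{\nu_l}\ge e^l,\qquad\log(1/d)\le7e^l.$$
Lemma 4.6 yields
$$\frac{\xi e^l}{(l+1)^p}\le C\big(1+7e^l\operatorname{osc}(k'_l,k'_{l+1})\big).$$
Consequently, for some $\xi'>0$ and all large $l$,
$$\operatorname{osc}(k'_l,k'_{l+1})\ge\xi'/l^p. \tag{15}$$

For $p=0$, this contradicts the convergence of $f_k$. So no index sequence satisfies (14) with $p=0$. For $p=1$, inequality (15) shows that $(k'_l)$ satisfies (14) with $p=0$. Hence (14) is impossible for $p=1$ as well. $\square$

We now turn to the behaviour away from critical points. The next lemma adapts Lemmas 3.5–3.9 of [4] and keeps track of $\beta_k$.

**Lemma 4.8 (Progress Away from Critical Points).** *Let $\mathcal K$ be an index set such that $(x_k)_{k\in\mathcal K}$ has no critical limit point. There are $\varepsilon,\delta\in(0,1]$ such that the following holds for all large $k\in\mathcal K\setminus\mathcal R$.*

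1. *$\max\{\mathrm{pred}_k,\theta_k\}\ge\varepsilon\min\{\Delta_k,1/\beta_k\}$.*
2. *If $\Delta_k\le\delta/\beta_k$, then $\mathrm{pred}_k\ge\varepsilon\Delta_k$ and $k+1\notin\mathcal R$. In this case, either $k$ is an $f$-step with $\Delta_{k+1}\ge\Delta_k$, or the step is rejected and*
$$(1-\gamma)\theta_j<\kappa_t\Delta_k^{1+\sigma}\quad\text{for some }j\in\mathcal Z,\ j<k. \tag{16}$$

**Proof:** We first claim that, for some $\varepsilon_0\in(0,1]$ and all large $k\in\mathcal K\setminus\mathcal R$,
$$\hat\chi_k+\beta_k\|n_k\|+\theta_k\ge3\varepsilon_0.$$
Otherwise the left side tends to zero along a subsequence with $x_k\to x_*$. Then $x_*$ is feasible, $\hat g_k-g_k\to0$ and $u_k\to-c_{\mathcal I}(x_*)$. By (8), $g_k+A(x_k)^\top\lambda_k\to0$, and the multipliers of the inequalities inactive at $x_*$ tend to zero. Setting these multipliers to zero shows that $x_*$ is critical, a contradiction.

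Choose $\varepsilon\le\min\{\delta_n,\varepsilon_0,\varepsilon_0/\kappa_n\}$ with $\varepsilon(1+(\kappa_g+1)\kappa_n)\le\kappa_{sdt}\varepsilon_0^2$. Put $D=\min\{\Delta_k,1/\beta_k\}\le1$ and suppose that $\theta_k<\varepsilon D$. Then $\|n_k\|\le\kappa_n\varepsilon D$ and $\beta_k\|n_k\|\le\varepsilon_0$, so $\hat\chi_k\ge\varepsilon_0$. Also, $m_k(n_k)\le(\kappa_g+1)\|n_k\|$. By (7),
$$\mathrm{pred}_k\ge\kappa_{sdt}\varepsilon_0^2D-(\kappa_g+1)\kappa_n\varepsilon D\ge\varepsilon D.$$
This proves part 1.

Now let $\Delta_k\le\delta/\beta_k$, so that $D=\Delta_k\le\delta$. We have $(1+\mu)\min\{\alpha,\psi\}>1$. By Lemma 4.3, a sufficiently small $\delta$ therefore ensures
$$\theta_k<\varepsilon\Delta_k,\quad\kappa_\theta\theta_k^\psi\le\varepsilon\Delta_k,\quad\gamma\theta_k^\alpha\le\eta_2\varepsilon\Delta_k,\quad|\mathrm{ared}_k-\mathrm{pred}_k|\le(1-\eta_2)\varepsilon\Delta_k.$$
Part 1 then gives
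$$\mathrm{pred}_k\ge\varepsilon\Delta_k\ge\kappa_\theta\theta_k^\psi,\qquad\mathrm{ared}_k\ge\eta_2\mathrm{pred}_k\ge\gamma\theta_k^\alpha.$$
Thus $k$ is an $f$-step with $\Delta_{k+1}\ge\Delta_k$, unless $x_k+s_k$ violates (10) for an earlier entry $j$. In that case $f_k\ge f(x_k+s_k)>f_j-\gamma\theta_j^\alpha$. Since $x_k$ is acceptable to $x_j$,
$$\theta_k\le(1-\gamma)\theta_j<\theta(x_k+s_k)\le\kappa_t\Delta_k^{1+\sigma},$$
which proves (16).

In both cases, $\theta_{k+1}\le\kappa_t\Delta_k^{1+\sigma}$ and $\Delta_{k+1}\ge\gamma_0\Delta_k$. Since $\sigma>\mu$, Assumption 2.3 shows that $n_{k+1}$ is found and is compatible, provided $\delta$ is small enough. $\square$

**Lemma 4.9 (Runs without Critical Limit Points).** *Suppose that no limit point is critical. Then there is $\xi\in(0,1]$ such that*
$$\theta_j\ge\xi b_j^{-(1+\mu)}\quad\text{for all }j\in\mathcal Z, \tag{17}$$
$$\max\{\mathrm{pred}_k,\theta_k\}\ge\xi/b_k\quad\text{for all large }k\in\mathcal S, \tag{18}$$
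$$\xi k\le1+|\mathcal S\cap[0,k)|+\log b_k\quad\text{for all }k. \tag{19}$$

**Proof:** Apply Lemma 4.8 to the set of all indices. Since $\theta_j>0$ on $\mathcal Z$, it suffices to prove (17) for large $j$.

If $j$ is a $\theta$-step, then $\Delta_j>\delta/\beta_j$. Hence $\max\{\theta_j^\psi,\theta_j\}\ge\varepsilon\delta/b_j$, and so $\theta_j\ge(\varepsilon\delta/b_j)^{1+\mu}$.

If $j\in\mathcal R$, then $j-1\notin\mathcal R$. Lemma 4.8(2) gives $\Delta_{j-1}>\delta/\beta_{j-1}$, and so $\Delta_j\ge\gamma_0\delta/b_j$. Either $\theta_j>\delta_n$, or $n_j$ is incompatible and
$$\kappa_n\theta_j>\kappa_\Delta\Delta_j\min\{1,\kappa_\mu\Delta_j^\mu\}.$$
This proves (17).

Next, let $k$ be large with $\Delta_{k+1}<\Delta_k$. Then $k\notin\mathcal R$, and either $\Delta_k>\delta/b_k$ or (16) holds. By (17) and $\sigma>\mu$, both cases give $\Delta_k\ge1/(Cb_k)$. Since $\Delta_{k+1}\ge\gamma_0\Delta_k$ and $b_k$ is nondecreasing, induction yields
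$$\Delta_k\ge\frac1{Cb_k}\quad\text{for all }k, \tag{20}$$
with a larger $C$. Lemma 4.8(1) now gives (18).

The last step is Powell's counting argument [12]. Suppose that the first $k$ iterations contain $S$ accepted and $U$ rejected steps. Then $\Delta_k\le\Delta_0\gamma_2^S\gamma_1^U$, so (20) implies $U\le C(1+S+\log b_k)$. There are at most $1+S+U$ restorations among these iterations. This proves (19). $\square$

The first consequence extends [16, Theorem 4.15] to unbounded matrices without any control of ascent.

**Proposition 4.10 (Uncontrolled Ascent).** *Suppose that*
$$\liminf_{k\to\infty}\ b_k^{1+\mu+\max\{1,\psi\}}/k=0.$$
*Then some limit point is critical. This remains true if the test (11) is omitted.*

**Proof:** Suppose that no limit point is critical. By (17) and Lemma 4.4(1), $|\mathcal Z\cap[0,k)|\le Cb_k^{1+\mu}$.

By (18), every $f$-step $j<k$ beyond a fixed index lowers $f$ by at least $\eta_1\kappa_\theta(\xi/b_k)^{\max\{1,\psi\}}$. On an index interval disjoint from $\mathcal Z$, the values $f_j$ do not increase. Such a subinterval of $[0,k)$ therefore contains at most $Cb_k^{\max\{1,\psi\}}$ $f$-steps.

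Now (19) gives $k\le Cb_k^{1+\mu+\max\{1,\psi\}}$ for all $k$, a contradiction. $\square$

**Theorem 4.11 (Convergence with Unbounded Hessian Approximations).** *Suppose that Algorithm I does not stop, and that Assumption 2.3 and AS1–AS3 hold. Then $f_k$ converges and $\theta_k\to0$. Moreover:*

*(a) If $\alpha=\psi=1$ and $\|H_k\|=O(k\log\log k)$, then some limit point is first-order critical.*

*(b) If $\alpha<1$, $\psi=1$ and $\sum_k1/b_k=\infty$, then some limit point is first-order critical.*

*(c) If $H_k$ is bounded, then every limit point is first-order critical, for all admissible $\alpha$ and $\psi$.*

**Proof:** The first assertion is part of Lemma 4.5.

For (a) and (b), suppose that no limit point is critical. Since $\psi=1$, an $f$-step satisfies
$$f_k-f_{k+1}\ge\eta_1\kappa_\theta\max\{\mathrm{pred}_k,\theta_k\}.$$
A $\theta$-step belongs to $\mathcal Z$ and satisfies $\theta_k>\mathrm{pred}_k$. So (18) gives
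$$\operatorname{act}(k,k+1)\ge\eta_1\kappa_\theta\xi/b_k\quad\text{for all large }k\in\mathcal S. \tag{21}$$
Enumerate $\mathcal S$ as $k_1<k_2<\cdots$.

(a) Here $b_k=O(k\log\log k)$, so $\log b_k=o(k)$. By (19), $\mathcal S$ is infinite and $k_i\le Ci$. For large $i$, (21) then gives
$$\operatorname{act}(k_i,k_{i+1})\ge\operatorname{act}(k_i,k_i+1)\ge\frac1{Ci\log\log i}.$$
This contradicts Lemma 4.7.

(b) By Lemma 4.4(2) and (12), the increases of $f_k$ are summable. Since $f_k$ is bounded, so are the decreases. Thus $\sum_k\operatorname{act}(k,k+1)<\infty$, and (21) gives $\sum_i1/b_{k_i}<\infty$.

The indices with $\log b_k\ge\xi k/2-1$ contribute a finite amount to $\sum_k1/b_k$. For every other $k$, (19) shows that $k_i$ exists and is less than $k$ for $i=\lfloor\xi k/2\rfloor+1$. Hence $1/b_k\le1/b_{k_i}$. Each $i$ arises from at most $2/\xi+1$ values of $k$. So $\sum_k1/b_k<\infty$, a contradiction.

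(c) Let $\beta_k\le\bar\beta$, and suppose that a limit point $x_*$ is not critical. Take a closed ball $\mathcal B$ of radius $\rho>0$ around $x_*$ that contains no critical point. Apply Lemma 4.8 with $\mathcal K=\{k:x_k\in\mathcal B\}$.

Since $f_k$ converges and $\theta_k\to0$, the acceptance rules imply
$$\max\{\mathrm{pred}_k,\theta_k\}\to0\quad\text{along }\mathcal S. \tag{22}$$
By Lemma 4.8(1), every large $k\in\mathcal K\cap\mathcal S$ has $\Delta_k\le\delta/\bar\beta$. By Lemma 4.8(2), it is an $f$-step with
$$f_k-f_{k+1}\ge\eta_1\varepsilon\|x_{k+1}-x_k\|. \tag{23}$$
Rejected iterations satisfy (23) trivially.

Assumption 2.3 and $\theta_k\to0$ imply that $\Delta_k\to0$ along $\mathcal R$. Hence $k+1\notin\mathcal R$ for large $k\in\mathcal K\setminus\mathcal R$. Otherwise we would have $\Delta_k\le\Delta_{k+1}/\gamma_0\le\delta/\bar\beta$, contrary to Lemma 4.8(2).

By AS3, restoration steps tend to zero, and they never occur consecutively. So there are arbitrarily large $a\notin\mathcal R$ with $\|x_a-x_*\|\le\rho/2$. From such an index on, (23) holds and the filter is unchanged for as long as $x_k\in\mathcal B$. Leaving $\mathcal B$ would lower $f$ by at least $\eta_1\varepsilon\rho/2$. This is impossible for large $a$, because $f_k$ converges.

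Thus all large $k$ lie in $\mathcal K$, and $\mathcal Z$ is finite. Then (16) fails for all sufficiently small radii, so Lemma 4.8(2) gives $\inf_k\Delta_k>0$. It follows that $\mathcal S$ is infinite, and Lemma 4.8(1) contradicts (22). $\square$

Parts (a) and (b) cover every update with bounded increments $\|H_{k+1}\|-\|H_k\|$. One example is the SR1 update, skipped when the norm of the correction exceeds a fixed bound.

Another is the BFGS update, started from $H_0\succ0$ and applied to a secant pair $(d,y)$ only if $y^\top d\ge\kappa\|y\|\|d\|>0$ for a fixed $\kappa$. Let $y$ be the difference of the Lagrangian gradients at consecutive iterates, taken with a common multiplier from a bounded set. If $\nabla f$ is locally Lipschitz continuous, then $\|y\|\le C\|d\|$. Hence
$$\|H_{k+1}\|\le\|H_k\|+\|y\|^2/(y^\top d)\le\|H_k\|+C/\kappa.$$

## 5 Examples showing sharpness

All examples use the problem

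$$\min_{z\in\mathbb R^3}z_1\quad\text{subject to}\quad z_2+z_3^2=0,\quad-1-z_1\le0. \tag{24}$$

Its constraint gradients are linearly independent everywhere. Its critical points are the global minimizers, which have $z_1=-1$.

An infinite run of Algorithm I on (24) is called a *regular failure* if it has these properties:

- The Jacobians are exact, and $n_k$ is the least-norm solution of the linearized constraints.
- Every $H_k$ is positive definite, and $s_k$ is the exact solution of (2).
- No step is rejected, and restoration is never invoked.
- The iterates are bounded and satisfy $f_k\ge0$.

Such a run satisfies Assumption 2.3 and AS1–AS3, but it has no critical limit point. Unless stated otherwise, the constants of Algorithm I are arbitrary.

### 5.1 Runs with prescribed objective values

A *schedule* consists of bounded sequences $y_k\ge0$ and $h_k\ge0$, with $h_0=0$, such that each index is of one of two kinds:

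- a *descent*, where $h_k=0$ and $y_{k+1}<y_k$;
- a *jump*, where $h_k>0$, $h_{k+1}=0$ and $y_{k+1}>y_k$.

In addition, any two jumps $j<k$ must satisfy
$$h_k\le(1-\gamma)h_j\quad\text{or}\quad y_k\le y_j-h_j. \tag{25}$$
Put $\ell_k=0$ at descents and $\ell_k=2(y_{k+1}-y_k)/h_k$ at jumps.

**Lemma 5.1 (Realization).** *Let a schedule be given, and let $\alpha=1$ if it contains jumps. For small $\zeta>0$, Algorithm I without the test (11) has a regular failure with $f_k=\zeta y_k$, $\theta_k=\zeta h_k$ and*
$$\|H_k\|\le\frac{C(1+\ell_k^2)}{|y_{k+1}-y_k|}. \tag{26}$$
*If $y_{k+1}-y_k=h_k$ at every jump, then the run also passes (11).*

**Proof:** Start at $x_0=(\zeta y_0,0,0)$. Suppose that $x_k=z$ satisfies $z_1=\zeta y_k$ and $z_2+z_3^2=\zeta h_k$. Define the step $s=(s^1,s^2,s^3)$ by
$$s^1=\zeta(y_{k+1}-y_k),\qquad s^3=\pm\sqrt{\zeta h_{k+1}},\qquad s^2=-\zeta h_k-2z_3s^3,$$
with the sign chosen so that $z_3s^3\le0$.

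The step satisfies the linearized constraints, and the inequality is inactive. Also, $c_{\mathcal E}(z+s)=(s^3)^2=\zeta h_{k+1}$, so the construction can be continued. The choice of sign keeps $|z_3|\le\sup_k\sqrt{\zeta h_k}$, which is at most $1$ for small $\zeta$. Hence the iterates are bounded.

We have $\|s\|=O(\sqrt\zeta)$ uniformly in $k$, and the least-norm normal step has $\|n_k\|\le\theta_k$. For small $\zeta$, therefore, $\|s\|\le\Delta_0$ and $n_k$ is compatible for every radius $\Delta_k\ge\Delta_0$.

Put $w=\nabla f(z)+\ell_k\nabla c_{\mathcal E}(z)$. Then $w^\top s=s^1-\ell_k\theta_k=-|s^1|$. Take the BFGS update of the identity with the pair $(s,-w)$:
$$H_k=I-\frac{ss^\top}{\|s\|^2}+\frac{ww^\top}{|s^1|}.$$
This matrix is positive definite and satisfies (26). Since $H_ks=-w$, the step $s$ is the unique solution of (2), with multiplier $\ell_k$. In particular, it is at least as good as the step $n_k+at^*$ of Algorithm II, and it is admissible.

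Since $s^\top H_ks=|s^1|$, we have $\mathrm{pred}_k=-s^1-|s^1|/2$.

At a descent, $\theta_k=0$ and $\mathrm{ared}_k=2\,\mathrm{pred}_k>0$. The new point is acceptable to $x_k$. It is acceptable to the filter because it is either feasible or covered by (25). So $k$ is an $f$-step, and the radius does not decrease.

At a jump, $\mathrm{pred}_k<0$ and the new point is feasible, so $k$ is a $\theta$-step. If $y_{k+1}-y_k=h_k$, then $f_{k+1}=f_k+\theta_k$, and (11) holds because $\kappa_f\ge1$. $\square$

### 5.2 Failure beyond the growth limits

**Theorem 5.2 (Sharpness).** *Let $G_k\ge2$ be nondecreasing.*

*(a) If $\sum_k1/G_k<\infty$, then for every $\alpha$ there is a regular failure with $\|H_k\|=O(G_k)$.*

*(b) If $\alpha=1$ and $\sum_k1/(G_k\log G_k)<\infty$, then there is a regular failure with $\|H_k\|=O(G_k)$.*

*(c) If $\alpha=1$ and the test (11) is omitted, then there is a regular failure with $\|H_k\|=O(k^{2/3})$.*

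**Proof:** (a) Apply Lemma 5.1 with $y_k=\sum_{j\ge k}1/G_j$ and $h_k=0$. This is the familiar obstruction from the unconstrained case.

For the other parts, fix an integer $Q\ge1/(1-\gamma)$.

(b) By (a), we may assume that $\sum_k1/G_k=\infty$. After multiplying $G_k$ by $Q^2$, we may also assume that $G_k\ge Q^2$. For $l\ge1$, put
$$\mathcal T_l=\{k:\ Q^{2^l}\le G_k<Q^{2^{l+1}}\},\qquad W_l=\sum_{k\in\mathcal T_l}1/G_k.$$
The hypothesis gives $\sum_l2^{-l}W_l<\infty$. Let $D_l$ be the smallest positive integer multiple of $Q^{-2^{l-1}}$ with $2^{l-1}D_l\ge2W_l$. Then $\sum_lD_l<\infty$. Put $Y_l=\sum_{i\ge l}D_i$.

*The jumps.* Stage $l$ leads from the level $Y_l$ to the level $Y_{l+1}$. It uses the $2^{l-1}$ heights $h=Q^{-j}$ with $2^{l-1}<j\le2^l$. Form all pairs
$$(y,h)=(Y_l-ih,\ h),\qquad1\le i\le D_l/h.$$
Order them by decreasing $y$, and break ties by decreasing $h$. For each pair in turn, move down to $y$ and then jump to $y+h$ with $h_k=h$. Finally, move down to $Y_{l+1}$.

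Every jump and every downward move has length at least $Q^{-2^l}$. The jumps add up to $2^{l-1}D_l$. Hence the downward moves have total length
$$(2^{l-1}+1)D_l>2W_l. \tag{27}$$

To check (25), let $(y,h)$ precede $(y',h')$. If $h'<h$, then $h'\le h/Q\le(1-\gamma)h$. Otherwise both pairs belong to the same stage, $h'$ is a multiple of $h$, and $y'<y$. Then $y-y'$ is a positive multiple of $h$, so $y'\le y-h$.

*The descents.* We divide each downward move into iterations. At iteration $k$, complete the move if its remaining length is less than $2/G_k$. Otherwise descend by $1/G_k$. Each move ends, because $\sum_k1/G_k=\infty$.

We claim that stage $l$ starts at an index $k$ with $G_k\ge Q^{2^l}$. This holds for $l=1$. If it held for $l$ but failed for $l+1$, all iterations of stage $l$ would lie in $\mathcal T_l$. Their descents would then add up to at most $2W_l$, contrary to (27).

By the claim, every jump and every downward move has length at least $1/G_k$ at the index $k$ where it begins. The division rule leaves a remainder of at least $1/G_k\ge1/G_{k+1}$ in an unfinished move. Hence $|y_{k+1}-y_k|\ge1/G_k$ for all $k$. Since $\ell_k\le2$, Lemma 5.1 gives the required run.

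(c) Start at $y_0=2$. In stage $l\ge1$, put $h=Q^{-l}$. For $i=1,\dots,Q^l$, descend from $2$ to $1-ih$ in $Q^{2l}$ equal steps, and then jump back to $2$ with $h_k=h$.

This schedule satisfies (25). In stage $l$, descents have length at least $Q^{-2l}$. Jumps have length between $1$ and $2$, with $\ell_k\le4Q^l$. So (26) gives $\|H_k\|\le CQ^{2l}$. For $l\ge2$, at least $Q^{3(l-1)}$ iterations precede stage $l$. Therefore $\|H_k\|=O(k^{2/3})$. $\square$

Part (b) applies if $G_k=k(\log\log k)^{1+\epsilon}$ for large $k$. So the exponent of $\log\log k$ in Theorem 4.11(a) cannot be increased. The resulting run satisfies (3), which shows that (3) is insufficient for the classical filter.

Part (a) and Theorem 4.11(b) give an exact criterion for $\alpha<1$ and $\psi=1$. Under our assumptions, the bound $\|H_k\|=O(G_k)$ guarantees a critical limit point if and only if $\sum_k1/G_k=\infty$.

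The run in part (c) uses exact steps and obeys the acceptance rules of [4] and [16]. Their boundedness assumption on $H_k$ therefore cannot be replaced by linear growth.

## 6 Conclusions and outlook

With controlled ascent and switching exponent one, the classical trust-region SQP filter tolerates Hessian growth of order $k\log\log k$, and the exponent of the iterated logarithm is optimal. This covers safeguarded BFGS and SR1 updates combined with rank-one Jacobian updates. A margin $\gamma\theta^\alpha$ with $1/(1+\mu)<\alpha<1$ recovers the full condition of Powell and Toint.

Three questions remain open. For the classical filter, we have not classified all bounds that lie between Theorem 4.11(a) and Theorem 5.2(b). Without control of ascent and for $\psi=1$, the critical growth exponent is only located between $1/(2+\mu)$ and $2/3$. Finally, we have not determined the sharp limits for $\psi\ne1$. The practical effect of the test (11) has also not been examined.
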